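# SHARP WORST-CASE LIMITS OF INVARIANT GUIDANCE FOR SOLITON FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much conservation laws can improve the worst-case accuracy of a soliton forecast for the Korteweg–de Vries equation on the real line. Consider smooth, rapidly decaying trajectories that start exactly at an $N$-soliton with fixed distinct speeds. Suppose that they have root mean square PDE residual at most $\varepsilon$ in $H^s$, for an integer $s\ge0$, and conserve the mass and the next $k$ invariants. Until it saturates, their worst-case $L^2$ error on a horizon $T\ge1$ has order $\varepsilon T$ if $k>N$, order $\varepsilon T^{3/2}$ if $k=N$ and $s\ge N-1$, and order $\varepsilon T^2$ otherwise. We also give matching bounds for every tolerance on the drift of the $k$ invariants. The estimates are nonlinear and hold through collisions. In particular, with an $L^2$ residual, exact conservation of mass, momentum and energy improves the worst-case error for two or more solitons by at most a constant factor.

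## 1 INTRODUCTION

### 1.1 Invariant guidance

Flow matching models can be steered by reweighting their target law with an energy (Feng et al., 2025). Anonymous (2026) extends this method to function space and applies it to Korteweg–de Vries (KdV) solitons. The energy fits the initial condition and penalizes variation of mass, momentum and energy. In the reported two- and three-soliton forecasts, the penalty reduces momentum and energy drift without consistently reducing the prediction error.

That work notes that a soliton moved at the wrong speed conserves all three quantities, and recommends monitoring the PDE residual as well. This leaves a quantitative question. Once the residual is known, how much additional accuracy can conservation guarantee?

### 1.2 Conservation and error growth

The closest results concern time integrators. For one soliton, de Frutos & Sanz-Serna (1997) show that the leading error term grows linearly for schemes that conserve mass and momentum, and generically quadratically otherwise. Álvarez & Durán (2010) study the corresponding expansion for multi-solitons. Biswas & Ketcheson (2023) enforce invariants numerically on one, two and three solitons. These works treat the truncation errors of particular schemes, whereas the residual of a generated trajectory need not have any such structure.

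### 1.3 Residual bounds and soliton stability

Freire et al. (2026) bound the error of neural approximations on the line by their residual, with constants that depend on the time interval. Orbital stability of multi-solitons holds for all time (Maddocks & Sachs, 1993; Killip & Vişan, 2022), and $N+1$ invariants characterize the $N$-soliton family (Laurens, 2022). However, orbital statements do not locate the solitons, and a forecast must do so. Martel & Merle (2005) show that wide waves of small norm can displace a soliton without bound. One of our constructions uses this effect.

### 1.4 Contributions

We first find the worst-case error, up to constants, as a function of the residual, the invariant drift and the horizon (Theorem 1). To our knowledge, the exponent $3/2$, the threshold $s=N-1$ and the sharp dependence on drift are new. In particular, the classical linear law does not extend to general residuals, even for one soliton. We then give $N$ invariants that attain the exponent $3/2$ with only an $L^2$ residual (Theorem 2). Finally, we transfer the bounds to exact energy guidance (Corollary 2).

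## 2 METHOD

### 2.1 Korteweg–de Vries equation

In the normalization of Anonymous (2026), the equation is $\mathcal R[u]=0$, where
$$\mathcal R[u]=\partial_\tau u+\partial_x^3u+2u\,\partial_xu,\qquad x\in\mathbb R .$$
Throughout, $U$ is an exact $N$-soliton with $N\ge1$, speeds $0<c_1^0<\dots<c_N^0$ and arbitrary phases.

**Invariants.** Put $q=-u/3$. The polynomial invariants, defined in Appendix A, begin with
$$I_0=\int q,\qquad I_1=\int q^2,\qquad I_2=\int (q_x^2+2q^3).$$
Mass, momentum and energy are $M=-3I_0$, $P=9I_1$ and $H=-\frac92I_2$.

### 2.2 Admissible forecasts

A *trajectory* is a smooth map from $[0,T]$ to the real Schwartz space $\mathcal S$. For an integer $s\ge0$, set
$$\|\mathcal R[u]\|_s=\Big(\frac1T\int_0^T\|\mathcal R[u](\tau)\|_{H^s}^2\,d\tau\Big)^{1/2},\qquad 
\operatorname{err}(u)=\min\Big\{1,\sup_{\tau\le T}\|u(\tau)-U(\tau)\|_{2}\Big\}.$$
The case $s=0$ is the continuum RMS residual, without division by the length of a spatial box.

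A trajectory is *admissible* if

- $u(0)=U(0)$ and $M$ is constant;
- $\|\mathcal R[u]\|_s\le\varepsilon$;
- each of $I_1,\dots,I_k$ stays within $\delta$ of its initial value.

Let $\mathcal E$ be the supremum of $\operatorname{err}(u)$ over admissible trajectories. The penalty on $M,P,H$ corresponds to $k=2$.

### 2.3 Sharp error bounds

**Theorem 1** (Worst-case forecast error)**.** *Let $k,s\ge0$ be integers. For all $T\ge1$, $\varepsilon>0$ and $\delta\ge0$,*
$$\mathcal E\asymp\min\big\{1,\;T(\varepsilon+\sqrt{\varepsilon r}+d)\big\},\tag{1}$$
*where $r$ and $d$ are as follows.*

| Regime | Condition | $r$ | $d$ |
|---|---|---|---|
| (a) | $k\ge N+1$ | $\min\{\varepsilon T,\sqrt\delta\}$ | $\min\{\varepsilon T,\delta\}$ |
| (b) | $k=N$ and $s\ge N-1$ | $\varepsilon T$ | $\min\{\varepsilon T,\delta\}$ |
| (c) | all other cases | $\varepsilon T$ | $\varepsilon T$ |

*The constants depend only on the speeds, $k$ and $s$. The lower bound is attained by a trajectory whose $H^s$ residual is at most $\varepsilon$ at every time, and whose error has at least the order (1) throughout $[T/2,T]$.*

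Here $r$ measures the radiation that the constraints allow, and $d$ measures the allowed first-order change of the soliton speeds. Setting $\delta=0$ gives three exponents.

**Corollary 1** (Exact conservation)**.** *If $\delta=0$, then $\mathcal E\asymp\min\{1,\varepsilon T^\alpha\}$, with $\alpha=1,\frac32,2$ in regimes (a), (b), (c), respectively.*

For small $\varepsilon$, the prediction horizons are therefore $\varepsilon^{-1}$, $\varepsilon^{-2/3}$ and $\varepsilon^{-1/2}$. The first is what the variational characterization of multi-solitons suggests. Formula (1) shows that it persists for $\delta\lesssim\varepsilon^2$. For $\varepsilon^2\le\delta\le\varepsilon^2T^2$, the error in regime (a) contains the term $\varepsilon^{1/2}\delta^{1/4}T$.

### 2.4 Guidance strategies

**Other invariants.** The condition $s\ge N-1$ can be removed by changing the invariants. For $\lambda>\|q\|_2^{2/3}$, the equation $a'+2\lambda a+a^2=q$ has a unique Schwartz solution. The quantity $K_\lambda(q)=\int a^2$ is conserved; it comes from Gardner's transformation (Miura et al., 1968).

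**Theorem 2** (Spectral invariants)**.** *Fix distinct $\lambda_1,\dots,\lambda_{N-1}>\|U(0)/3\|_2^{2/3}$. In the definition of admissibility, replace the condition on $I_1,\dots,I_k$ by exact conservation of either*

1. *$P,K_{\lambda_1},\dots,K_{\lambda_{N-1}}$; or*
2. *the lowest $N$ eigenvalues of $-\partial_x^2-u/3$.*

*Then $\mathcal E\asymp\min\{1,\varepsilon T^{3/2}\}$ for every integer $s\ge0$, all $T\ge1$ and all $\varepsilon>0$. The constants depend on the speeds, $s$ and the $\lambda_i$.*

Thus even conserving every soliton eigenvalue does not give linear growth.

**Exact guidance.** For a law $\nu$ on trajectories, let $d\nu'\propto e^{-J}d\nu$, where
$$J(u)=\lambda_{\rm obs}\|u(0)-U(0)\|_2^2+\lambda_{\rm inv}\sum_{j=0}^k\operatorname{Var}_\tau[I_j]+\lambda_{\rm res}\|\mathcal R[u]\|_s^2 .$$
The weights are positive, and the variance is taken over uniform $\tau\in[0,T]$.

**Corollary 2** (Limit of exact guidance)**.** *For $T\ge1$, with $\alpha$ as in Corollary 1,*
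$$\sup_{\nu:\ \nu(\{U\})\ge1/2}\ \ \lim_{\lambda_{\rm obs},\lambda_{\rm inv}\to\infty}\mathbb E_{\nu'}[\operatorname{err}]\asymp\min\{1,T^\alpha\lambda_{\rm res}^{-1/2}\}.$$
*A two-point law attains the lower bound simultaneously for all $\lambda_{\rm obs}$ and $\lambda_{\rm inv}$.*

Theorem 1 is proved in Appendices B–D. Theorem 2 and Corollary 2 are proved in Appendix E.

## 3 EXAMPLES

### 3.1 Extremal trajectories

Four constructions give the lower bounds. Each starts at $U(0)$, conserves mass, and displaces the slowest soliton by a small distance of order $\beta$.

| Construction | Residual bound | Also conserved exactly |
|---|---|---|
| Translation | $\beta/T$ | every $I_j$ |
| Co-moving plateau of width $\ell\in[1,T]$ | $\beta/(T\sqrt\ell)$ | $I_1,\dots,I_N$ |
| Exchange of speed between solitons | $\beta/T^2$ | $I_1,\dots,I_{N-1}$ |
| Exchange hidden by a ripple, for $s\le N-2$ | $\beta/T^2$ | $I_1,\dots,I_N$ |

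Table 1: Residual cost of a displacement $\beta$, up to constants.

The translation is the multi-soliton form of the example in Anonymous (2026). The plateau carries a soliton on a background too low to affect the invariants at first order. The ripple absorbs a change in $I_N$ at frequencies that the residual norm barely detects.

### 3.2 One, two and three solitons

| Conserved quantities | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|
| $M$ | 2 | 2 | 2 |
| $M,P$ | 3/2 | 2 | 2 |
| $M,P,H$, with $s=0$ | 1 | 2 | 2 |
| $M,P,H$, with $s\ge1$ | 1 | 3/2 | 2 |
| $M,P,H,I_3,I_4$ | 1 | 1 | 1 |

Table 2: The exponent $\alpha$. Rows with no condition on $s$ hold for every $s$.

The third row uses the invariants and residual norm of Anonymous (2026). For two and three solitons, its exponent is the same as with mass alone.

## 4 CONCLUSIONS

Within the polynomial hierarchy, a linear worst-case error for an $N$-soliton requires enforcing the invariants through $I_{N+1}$, and these suffice. Enforcing more changes only the constant. Stopping at $I_N$ gives a gain of $\sqrt T$, and only when the residual controls $N-1$ derivatives. It remains open to find the corresponding bounds uniformly as two speeds merge.

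## 5 LIMITATIONS

The results are worst-case statements on the real line, with exact initial data and fixed distinct speeds. They do not predict the typical error of a trained model on a short horizon. The constructions use wide waves and, in one case, high frequencies, which a fixed grid may not represent. Corollary 2 concerns exact reweighting and says nothing about the bias of covariance-based guidance.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified, and no numerical experiments were run.

## REFERENCES

J. Álvarez and A. Durán. Error propagation when approximating multi-solitons: the KdV equation as a case study. *Appl. Math. Comput.*, 217, 2010.

Anonymous. Energy-guided functional flow matching for soliton generation. arXiv:2612.17043, 2026.

A. Biswas and D. I. Ketcheson. Multiple-relaxation Runge Kutta methods for conservative dynamical systems. arXiv:2302.05235, 2023.

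M. M. Crum. Associated Sturm–Liouville systems. *Quart. J. Math.*, 6, 1955.

J. de Frutos and J. M. Sanz-Serna. Accuracy and conservation properties in numerical integration: the case of the Korteweg–de Vries equation. *Numer. Math.*, 75:421–445, 1997.

P. Deift and E. Trubowitz. Inverse scattering on the line. *Comm. Pure Appl. Math.*, 32, 1979.

R. Feng, C. Yu, W. Deng, P. Hu, and T. Wu. On the guidance of flow matching. In *ICML*, 2025.

R. Freire, C. Muñoz, and N. Valenzuela. Error bounds for physics informed neural networks in generalized KdV equations placed on unbounded domains. arXiv:2601.00779, 2026.

T. Kato. On the Cauchy problem for the (generalized) Korteweg–de Vries equation. *Adv. Math. Suppl. Stud.*, 8, 1983.

R. Killip and M. Vişan. KdV is well-posed in $H^{-1}$. *Ann. of Math.*, 190, 2019.

R. Killip and M. Vişan. Orbital stability of KdV multisolitons in $H^{-1}$. *Comm. Math. Phys.*, 389, 2022.

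H. Koch and D. Tataru. Multisolitons for the cubic NLS in 1-d and their stability. arXiv:2008.13352, 2020.

T. Laurens. Multisolitons are the unique constrained minimizers of the KdV conserved quantities. arXiv:2206.09050, 2022.

J. H. Maddocks and R. L. Sachs. On the stability of KdV multi-solitons. *Comm. Pure Appl. Math.*, 46, 1993.

Y. Martel and F. Merle. Asymptotic stability of solitons of the subcritical gKdV equations revisited. *Nonlinearity*, 18, 2005.

F. Merle and L. Vega. $L^2$ stability of solitons for KdV equation. *Int. Math. Res. Not.*, 2003.

R. M. Miura, C. S. Gardner, and M. D. Kruskal. Korteweg–de Vries equation and generalizations. II. *J. Math. Phys.*, 9, 1968.

V. E. Zakharov and L. D. Faddeev. Korteweg–de Vries equation: a completely integrable Hamiltonian system. *Funct. Anal. Appl.*, 5, 1971.

# APPENDIX

## A BACKGROUND

We work with $q=-u/3$ and $R[q]=q_\tau+q'''-6qq'$, so that $\mathcal R[u]=-3R[q]$. A prime denotes $\partial_x$. A dot denotes the derivative along a smooth path of parameters, which may be physical time. Every Schwartz datum generates a Schwartz solution of KdV (Kato, 1983).

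Let $L_q=-\partial_x^2+q$. The inequality
$$\Big|\int q\phi^2\Big|\le\|q\|_2\|\phi\|_2^{3/2}\|\phi'\|_2^{1/2}\tag{2}$$
gives $L_q\ge-\|q\|_2^{4/3}$.

### A.1 Jost solutions and the Darboux transformation

The following facts are classical (Crum, 1955; Deift & Trubowitz, 1979). Let $q\in\mathcal S$, $\lambda>0$ and $-\lambda^2<\inf\operatorname{spec}L_q$. The equation $(L_q+\lambda^2)\psi=0$ has positive solutions with $\psi_+\sim e^{\lambda x}$ at $-\infty$ and $\psi_-\sim e^{-\lambda x}$ at $+\infty$. Set
$$w_\pm=\psi_\pm'/\psi_\pm,\qquad a_\pm=w_\pm\mp\lambda\in\mathcal S,\qquad \rho=\rho(q,\lambda)=\tfrac12(w_+-w_-).$$
Then $w_\pm'+w_\pm^2=q+\lambda^2$. Subtracting these two equations shows that $\psi_\pm$ is a multiple of $\rho^{-1/2}\exp(\pm\int_0^x\rho)$.

For $\lambda=\kappa$ and $y\in\mathbb R$, define
$$\theta=\int_y^x\rho,\qquad \psi=\rho^{-1/2}\cosh\theta,\qquad w=\frac{\psi'}\psi=\frac{a_++a_-}2+\rho\tanh\theta .\tag{3}$$
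The Darboux transform is $\tilde q=\mathcal B(q,\kappa,y)=q-2w'$. It satisfies
$$w'+w^2=q+\kappa^2,\qquad -w'+w^2=\tilde q+\kappa^2 .\tag{4}$$

The spectrum of $L_{\tilde q}$ is that of $L_q$ together with $-\kappa^2$, whose eigenfunction is $1/\psi$. Every Schwartz potential with a negative eigenvalue equals $\mathcal B(q,\kappa,y)$ for exactly one triple, obtained from its ground state. All these objects vary smoothly along smooth Schwartz paths. Starting from $0$, $N$ transformations produce exactly the $N$-soliton profiles, with speeds $4\kappa_n^2$.

### A.2 The polynomial invariants

Define $\sigma_1=q$ and $\sigma_{n+1}=-\sigma_n'-\sum_{i=1}^{n-1}\sigma_i\sigma_{n-i}$. The invariants are $I_j=(-1)^j\int\sigma_{2j+1}$, and
$$\int a_+\,dx\sim\sum_{j\ge0}(-1)^j(2\lambda)^{-2j-1}I_j(q)\qquad(\lambda\to\infty)\tag{5}$$
(Miura et al., 1968; Zakharov & Faddeev, 1971). For $j\ge1$, $I_j(v)$ equals $\|\partial_x^{j-1}v\|_2^2$ plus integrals of monomials of degree $3\le p\le j+1$ carrying $2(j+1-p)$ derivatives.

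For $j\ge2$, integration by parts leaves at most $j-2$ derivatives on each factor of such a monomial. The Hölder and Gagliardo–Nirenberg inequalities bound its integral by $C\|v\|_{H^{j-1}}^{\omega}\|v\|_2^{p-\omega}$, where $\omega=(2j+1-3p/2)/(j-1)<2$. Hence, for $j\ge1$,
$$\big|I_j(v)-\|\partial_x^{j-1}v\|_2^2\big|\lesssim\|v\|_2\|v\|_{H^{j-1}}^2\qquad\text{if }\|v\|_2\le1.\tag{6}$$
Moreover, $I_j$ is a continuous polynomial on $H^{j-1}$ with no constant or linear term, so
$$|DI_j(v)h|\lesssim\|v\|_{H^{j-1}}\|h\|_{H^{j-1}}\qquad\text{if }\|v\|_{H^{j-1}}\le1.\tag{7}$$

## B SOLITON COORDINATES

We separate radiation, speeds and positions, with estimates that are uniform in the positions. The use of such transformations for stability follows Merle & Vega (2003) and the soliton addition maps of Koch & Tataru (2020).

Call $(q,\lambda)$ *regular* if $\|q\|_{H^s}\le A$, $A^{-1}\le\lambda\le A$ and $L_q+\lambda^2\ge A^{-1}$. In Section B.1, constants and the decay rate $\gamma>0$ depend only on $A$ and $s$.

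### B.1 Preliminary results

**Lemma 1.** *For a regular pair, $\rho\asymp1$ pointwise, and*
$$\|a_\pm\|_{H^{s+1}}\lesssim\|q\|_{H^s},\qquad \|\dot a_\pm\|_{H^{s+1}}\lesssim\|\dot q\|_{H^s}+|\dot\lambda| .$$

*Proof.* By (2) and regularity, the quadratic form of $L_q+\lambda^2$ is comparable to $\|\phi\|_{H^1}^2$. Its minimum under $\phi(x)=1$ is attained by joining multiples of $\psi_+$ and $\psi_-$ at $x$, and equals $2\rho(x)$. Thus $\rho\asymp1$. Consequently $\psi_+(x')/\psi_+(x)\lesssim e^{-\gamma(x-x')}$ for $x'\le x$.

The Riccati equation gives
$$a_+'+(w_++\lambda)a_+=q,\qquad \dot a_+'+2w_+\dot a_+=\dot q-2\dot\lambda a_+ .$$
Integrate from $-\infty$. Each solution is bounded by the convolution of $Ce^{-\gamma|x|}$ with the modulus of its right-hand side. This gives the $L^2$ and $L^\infty$ bounds. The equations then give the higher derivatives inductively. The argument for $a_-$ is symmetric. □

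**Lemma 2** (Adding one soliton)**.** *Let $(q,\kappa)$ be regular and $\tilde q=\mathcal B(q,\kappa,y)$. Put $D=\|\dot q\|_{H^s}+|\dot\kappa|+|\dot y|$. Uniformly in $y$,*
$$\|\tilde q\|_{H^s}+\|w\|_\infty\lesssim1,\qquad \|\dot w\|_\infty\lesssim D,\qquad \|\dot{\tilde q}\|_{H^s}\asymp D .$$

*Proof.* Let $X$ be the algebra with norm $\|f\|_\infty+\|f'\|_{H^s}$. Its elements multiply $H^m$ boundedly for $0\le m\le s+1$. Lemma 1 gives
$$\|\rho\|_X\lesssim1,\quad \|\dot\rho\|_X\lesssim D,\quad |\theta|\gtrsim|x-y|,\quad |\dot\theta|\lesssim(1+|x-y|)D .$$
Differentiating repeatedly and using $\theta'=\rho$, we obtain $\|\tanh\theta\|_X\lesssim1$ and $\|\dot\theta\operatorname{sech}^2\theta\|_{H^{s+1}}\lesssim D$. By (3), $\|w\|_X\lesssim1$ and $\|\dot w\|_X\lesssim D$. This proves all the upper bounds.

For the lower bound, write $h=\dot{\tilde q}$ and $\phi=1/\psi$. Then $\phi^2=(\tanh\theta)'$ has integral $2$. Differentiating the second identity in (4) gives
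$$(\phi^2\dot w)'=-\phi^2(h+2\kappa\dot\kappa).\tag{8}$$
Integration yields $4\kappa\dot\kappa=-\int\phi^2h$, so $|\dot\kappa|\lesssim\|h\|_2$. By linearity and the upper bound, we may subtract the variation $(0,\dot\kappa,0)$ and assume $\dot\kappa=0$.

Integrate (8) from $+\infty$ when $x\ge y$, and from $-\infty$ when $x<y$. In both cases $\phi^2(x')/\phi^2(x)\lesssim e^{-\gamma|x-x'|}$ on the range of integration. Hence $\|\dot w\|_2\lesssim\|h\|_2$. The equation $\dot w'=2w\dot w-h$ then gives $\|\dot w\|_{H^{s+1}}\lesssim\|h\|_{H^s}$. This controls $\dot q=h+2\dot w'$.

Finally, (3) gives
$$\dot w(y)=\tfrac12(\dot a_++\dot a_-)(y)-\rho(y)^2\dot y,$$
which controls $\dot y$ by Lemma 1. □

**Lemma 3** (Effect on a second spectral parameter)**.** *Let $(q,\kappa)$, $(q,\lambda)$ and $(\tilde q,\lambda)$ be regular. There is a function $\Lambda$ such that*
$$\rho(\tilde q,\lambda)-\rho(q,\lambda)=\Lambda',\qquad\|\Lambda\|_\infty\lesssim1,\qquad\|\dot\Lambda\|_\infty\lesssim D+|\dot\lambda| .$$
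*Moreover,*
$$\int a_+(\tilde q,\lambda)-\int a_+(q,\lambda)=\log\frac{\lambda-\kappa}{\lambda+\kappa}.\tag{9}$$

*Proof.* Here $\psi_\pm,w_\pm$ refer to $(q,\lambda)$, tildes refer to $(\tilde q,\lambda)$, and $w$ is as in (3). Put $g_\pm=\pm(w_\pm-w)$.

By (4), the operator $\partial_x-w$ intertwines $L_q$ and $L_{\tilde q}$. Comparing asymptotics gives $\tilde\psi_\pm=g_\pm\psi_\pm/(\lambda+\kappa)$. Therefore $g_\pm>0$, and the Riccati equations give
$$\tilde w_\pm=w_\pm+\frac{g_\pm'}{g_\pm}=-w\pm\frac{\lambda^2-\kappa^2}{g_\pm}.$$
The functions $w,w_\pm,\tilde w_\pm$ are uniformly bounded, and $\lambda^2-\kappa^2\ge A^{-1}$. Hence $g_\pm\asymp1$.

Take $\Lambda=\frac12\log(g_+/g_-)$. Its bounds follow from Lemmas 1 and 2. Since $g_+(\pm\infty)=\lambda\mp\kappa$, integrating $g_+'/g_+$ proves (9). □

The next lemma records the classical compatibility of $\mathcal B$ with KdV. The local conservation law (10) is also central in Killip & Vişan (2019).

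**Lemma 4.** *Let $R[q]=0$, fix $\kappa>0$ with $-\kappa^2<\inf\operatorname{spec}L_q$, and put $V=2q-4\kappa^2$. Then*
$$\rho_\tau=(V\rho)'.\tag{10}$$
*If $\dot y=-V(\tau,y)$, then $\theta_\tau=V\rho$ and $R[\mathcal B(q,\kappa,y)]=0$.*

*Proof.* Write $\mathcal M[f]=f_\tau+f'''-6(f^2-\kappa^2)f'$. Direct calculation gives Miura's identities
$$R[\pm f'+f^2-\kappa^2]=(\pm\partial_x+2f)\mathcal M[f].$$
If $f'+f^2=q+\kappa^2$, then also $\mathcal M[f]=f_\tau-(Vf-q')'$.

The identity with the plus sign shows that $\psi_\pm^2\mathcal M[w_\pm]$ is constant in $x$. It vanishes at one end of the line, so $\mathcal M[w_\pm]=0$. Subtracting these two equations gives (10).

Integrating (10) from $y$ gives $\theta_\tau=V\rho$. Thus $\psi_\tau=V\psi'-q'\psi$, and so $\mathcal M[w]=0$. The identity with the minus sign finishes the proof. □

### B.2 Main result

Let $0<c_1<\dots<c_N$ and $\kappa_n=\sqrt{c_n}/2$. Given $v\in\mathcal S$ with $\inf\operatorname{spec}L_v>-\kappa_1^2$, define
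$$q_0=v,\qquad q_n=\mathcal B(q_{n-1},\kappa_n,y_n).$$
Let $\Lambda_{in}$ be the function of Lemma 3 for step $i<n$ and $\lambda=\kappa_n$. Set
$$\Theta_n(x)=\int_{y_n}^x\rho(q_{n-1},\kappa_n)-\sum_{i<n}\Lambda_{in}(x).$$
Then $\Theta_n'=\rho(v,\kappa_n)$, so $\Theta_n$ has a unique zero $z_n$. Equivalently,
$$\int_{z_n}^{y_n}\rho(v,\kappa_n)+\sum_{i<n}\Lambda_{in}(y_n)=0.\tag{11}$$
The derivatives of the left side in $y_n$ and $z_n$ are $\rho(q_{n-1},\kappa_n)(y_n)$ and $-\rho(v,\kappa_n)(z_n)$. Thus $y\mapsto z$ is a triangular bijection of $\mathbb R^N$.

We write $q_N=\Psi(v,c,z)$. By Section A.1, $\Psi$ is a bijection onto the Schwartz potentials with at least $N$ negative eigenvalues, and smooth paths lift to smooth paths. Eigenvalues are continuous, so a lift continues as long as $c$ remains near $c^0$. For a small $\eta_0>0$, depending on $c^0$ and $s$, let
$$\mathcal D_s=\{(v,c,z):\ \|v\|_{H^s}+|c-c^0|\le\eta_0,\ z\in\mathbb R^N\}.$$

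**Proposition 1.** *For a smooth path in $\mathcal D_s$, put $q=\Psi(v,c,z)$ and $\zeta_n=\dot z_n-c_n+2v(\tau,z_n)$. With constants depending only on $c^0$ and $s$,*
$$\|\dot q\|_{H^s}\asymp\|\dot v\|_{H^s}+|\dot c|+|\dot z|,\tag{12}$$
$$\|R[q]\|_{H^s}\asymp\|R[v]\|_{H^s}+|\dot c|+|\zeta|.\tag{13}$$
*For every $j\ge0$,*
$$I_j(q)=I_j(v)+\Gamma_j(c),\qquad\Gamma_j(c)=\frac{2(-1)^{j+1}}{2j+1}\sum_nc_n^{j+1/2}.\tag{14}$$
*For every $z^0\in\mathbb R^N$,*
$$\min\{1,|z-z^0|\}\lesssim\|q-\Psi(0,c^0,z^0)\|_2\lesssim\|v\|_2+|c-c^0|+|z-z^0|.\tag{15}$$

*Proof.* The speeds are separated and $L_v\ge-\eta_0^{4/3}$. By induction with Lemma 2, all pairs $(q_{i-1},\kappa_n)$ with $i\le n$ are regular for one constant $A$. Iterating Lemma 2 gives (12) with $y$ in place of $z$.

By (11) and Lemma 3, $|y_n-z_n|\lesssim1$. Differentiating (11) therefore gives
$$\big|\rho(q_{n-1},\kappa_n)(y_n)\,\dot y_n-\rho(v,\kappa_n)(z_n)\,\dot z_n\big|\lesssim\|\dot v\|_{H^s}+|\dot c|+\sum_{i<n}|\dot y_i|.$$
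Both coefficients on the left are comparable to $1$. Induction on $n$ proves (12).

Next let $v$ solve KdV, keep $c$ fixed, and move each $y_n$ as in Lemma 4. Then every $q_n$ solves KdV. By (10), the function $\partial_\tau\Theta_n-(2v-c_n)\rho(v,\kappa_n)$ is constant in $x$. It tends to zero at $+\infty$, by Lemma 4 and the decay of $\partial_\tau\Lambda_{in}$. Evaluating at $z_n$ gives $\dot z_n=c_n-2v(\tau,z_n)$.

Thus $D\Psi$ maps the vector $\big(-v'''+6vv',\,0,\,(c_n-2v(z_n))_n\big)$ to $-q'''+6qq'$. On an arbitrary path it follows that $R[q]=D\Psi\,(R[v],\dot c,\zeta)$. Now (12) gives (13).

Expanding (9) in $\lambda^{-1}$ and comparing with (5) proves (14).

The upper bound in (15) follows by integrating (12), with $s=0$, along a segment in the coordinates. For the lower bound, we may assume that the $L^2$ distance is smaller than a fixed constant. Lift the segment from $\Psi(0,c^0,z^0)$ to $q$. By (12) and continuity, the lift stays in $\mathcal D_0$, and its length is at most a constant times that distance. By injectivity, it ends at $(v,c,z)$. □

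The reference solution is $-U/3=\Psi(0,c^0,z^0(\tau))$, with $\dot z^0=c^0$. Write $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ and $I=(I_1,\dots,I_N)$. Since
$$\partial_{c_n}\Gamma_j=c_n^{1/2}(-c_n)^{j-1},\tag{16}$$
the Vandermonde determinant shows that $\Gamma$ is a diffeomorphism near $c^0$.

## C UPPER BOUND IN THEOREM 1

Put $B=T(\varepsilon+\sqrt{\varepsilon r}+d)$ and $\eta=\varepsilon T\le B$. Since $\operatorname{err}\le1$, we may assume that $B$ is smaller than a fixed constant. Let $m=N-1$ in regime (b), and $m=0$ otherwise. In all cases $m\le s$.

**Staying in the coordinate domain.** Lift an admissible trajectory for as long as its coordinates lie in $\mathcal D_m$. By (13) and Cauchy–Schwarz,
$$\int\big(\|R[v]\|_{H^m}+|\dot c|+|\zeta|\big)\,d\tau\lesssim\eta.\tag{17}$$
For small $\eta_0$, (6) gives $E:=\sum_{j=1}^{m+1}I_j(v)\asymp\|v\|_{H^m}^2$. As $E$ is conserved by KdV, (7) gives
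$$|\dot E|=|DE(v)R[v]|\lesssim E^{1/2}\|R[v]\|_{H^m}.$$
Since $v(0)=0$, we conclude that
$$\|v\|_{H^m}+|c-c^0|\lesssim\eta.\tag{18}$$
The lift therefore stays in $\mathcal D_m$ on all of $[0,T]$.

**Using the invariants.** We claim that
$$\|v\|_2\lesssim r,\qquad |c-c^0|\lesssim B/T.\tag{19}$$
In regime (c), this is (18). If $k\ge N$, then (6), (14) and the invertibility of $\Gamma$ give
$$|c-c^0|\lesssim\delta+\|v\|_{H^{N-1}}^2.\tag{20}$$
In regime (b), (18) and (20) yield $|c-c^0|\lesssim d+\eta^2$. Here $T\eta^2=(T\sqrt{\varepsilon r})^2\le B$, so (19) follows.

In regime (a), we use the Lyapunov combination of Maddocks & Sachs (1993). Write
$$\prod_{n=1}^N(X+c_n^0)=\sum_{j=1}^{N+1}p_jX^{j-1},\qquad p_j>0.$$
By (16), $\sum_jp_j\Gamma_j$ has a critical point at $c^0$. By (6) and the smallness of $\|v\|_2$, we have $\sum_jp_jI_j(v)\gtrsim\|v\|_{H^N}^2$. Thus (14) gives
$$\|v\|_{H^N}^2\lesssim\delta+|c-c^0|^2.$$
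Insert this in (20) and absorb $|c-c^0|^2$, using (18). We obtain $|c-c^0|+\|v\|_{H^N}^2\lesssim\delta$. Together with (18), this proves (19).

**Bounding the positions.** Integrating $\dot z_n=c_n-2v(\tau,z_n)+\zeta_n$ directly would lose too much. We instead average the phase over a moving window.

Fix $n$ and omit it from the notation. Put $b=\rho(v,\kappa)/\kappa-1$. Lemma 1 gives $\|b\|_{H^1}\lesssim r$. By (10) and the chain rule,
$$b_\tau=\big((2v-c)(1+b)\big)'+f,\qquad\|f\|_2\lesssim\|R[v]\|_2+|\dot c|,$$
where $f$ is the variation of $b$ in the direction $(R[v],\dot\kappa)$. The function $S(\tau,x)=\int_{z(\tau)}^x(1+b)$ therefore satisfies
$$S_\tau+c^0S'=(2v+c^0-c)(1+b)-(1+b(\tau,z))\,\zeta+\int_z^xf .$$

For $\ell\ge1$, define
$$Y(\tau)=\frac1\ell\int_0^\ell S(\tau,z^0(\tau)+x)\,dx-\frac\ell2 .$$
Then $Y(0)=0$. While $|z-z^0|\le1$, Cauchy–Schwarz gives
$$|Y-(z^0-z)|\lesssim r\sqrt\ell,\qquad
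|\dot Y|\lesssim\frac r{\sqrt\ell}+|c-c^0|+|\zeta|+\sqrt\ell\,\|f\|_2 .$$
Using (17), (19) and $r\le\eta$, we find
$$|z-z^0|\lesssim \frac{rT}{\sqrt\ell}+\varepsilon T\sqrt\ell+B.$$
Choose $\ell=\max\{1,r/\varepsilon\}$. The right side is then $O(B)$. Since $B$ is small, continuity shows that $|z-z^0|\le1$ holds up to time $T$. Finally, (15) and (19) give $\operatorname{err}(u)\lesssim B$. □

## D LOWER BOUND IN THEOREM 1

### D.1 Preliminary results

Choose smooth paths $v(\tau)\in\mathcal S$ and $\Delta(\tau)\in\mathbb R^N$ that vanish at $\tau=0$. Assume that $\|v\|_{H^{\max\{s,N-1\}}}$ and $|\Delta|$ stay below a small fixed constant. Define $c$ and $z$ by
$$\Gamma(c)+I(v)=\Gamma(c^0)+\Delta,\qquad \dot z_n=c_n-2v(\tau,z_n),\qquad z(0)=z^0(0).\tag{21}$$
Then $q=\Psi(v,c,z)$ has the correct initial value, and $I(q(\tau))-I(q(0))=\Delta(\tau)$. By (13),
$$\|R[q]\|_{H^s}\lesssim\|R[v]\|_{H^s}+|\dot c|.\tag{22}$$

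**Lemma 5** (Restoring the mass)**.** *The path $v$ can be modified so that the trajectory defined by (21), with the same $\Delta$, also conserves $I_0$. The changes in $z$, in the right side of (22), and in $I_1(q),\dots,I_k(q)$ can be made arbitrarily small, uniformly on $[0,T]$.*

*Proof.* Let $\sigma=s+k+N+3$. For a parameter $h\in H^\sigma$, consider the following equations for $(c,\mu)\in\mathbb R^N\times\mathbb R$:
$$\Gamma(c)+I(v+\mu h)=\Gamma(c^0)+\Delta,\qquad \Gamma_0(c)+I_0(v)+\mu=\Gamma_0(c^0).$$
At $h=0$ the system is triangular. It has a smooth solution on $[0,T]$, with invertible Jacobian. The implicit function theorem and compactness give a smooth solution for small $h$, which converges in $C^1([0,T])$ as $h\to0$. Local uniqueness gives $(c,\mu)(0)=(c^0,0)$.

Take $h(x)=L^{-1}h_1(x/L)$, where $h_1\in\mathcal S$ has integral $1$, and replace $v$ by $v+\mu h$. By (14), the second equation is conservation of $I_0$. As $L\to\infty$, we have $\mu h\to0$ in $C^1([0,T];H^\sigma)$. The remaining claims follow, using continuous dependence for the equation defining $z$. □

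### D.2 Main constructions

Below, $\beta>0$ is smaller than a fixed constant. Each construction satisfies $|z_1-z_1^0|\gtrsim\beta$ on $[T/2,T]$. By (15), its $L^2$ error there is $\gtrsim\beta$. All residual bounds hold at every time. Lemma 5 is applied at the end of the last three constructions.

**Translation.** Take $v=0$, $c=c^0$ and $z=z^0+(\beta\tau/T)\mathbf e_1$. All invariants are constant by (14). The residual is $O(\beta/T)$ by (13).

**Plateau.** Fix $\chi\in C_c^\infty$ with $\chi=1$ on $[-1,1]$. For $1\le\ell\le T$, apply (21) with
$$\Delta=0,\qquad v(\tau,x)=\frac{\beta\tau}{T^2}\,\chi\Big(\frac{x-z_1^0(\tau)}\ell\Big).$$
Every fixed Sobolev norm of $v$ is $O(\beta\sqrt\ell/T)$. Direct differentiation gives
$$\|R[v]\|_{H^s}\lesssim\frac{\beta\sqrt\ell}{T^2}+\frac\beta{T\sqrt\ell}\lesssim\frac\beta{T\sqrt\ell}.$$
By (7) and translation invariance of $I$,
$$|c-c^0|\lesssim\beta^2\ell/T^2,\qquad|\dot c|\lesssim\beta^2\ell/T^3.$$
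Hence the residual of $q$ is $O(\beta/(T\sqrt\ell))$. The invariants $I_1,\dots,I_N$ are constant, and those with $N<j\le k$ drift by $O(\beta^2\ell/T^2)$.

While $|z_1-z_1^0|\le1$, we have $v(\tau,z_1)=\beta\tau/T^2$. Therefore
$$z_1-z_1^0=-\beta\tau^2/T^2+O(\beta^2).$$
For small $\beta$, continuity extends this identity to $[0,T]$, which gives the required displacement.

**Exchange of speed.** Apply (21) with $v=0$ and $\Delta=\pm\beta\tau^2T^{-3}\mathbf e_N$. The $(1,N)$ entry $\varsigma$ of $D\Gamma(c^0)^{-1}$ is nonzero, because by (16) the corresponding minor is a nonzero multiple of a Vandermonde determinant. Thus
$$c_1-c_1^0=\pm(\varsigma+O(\beta))\frac{\beta\tau^2}{T^3},\qquad z_1-z_1^0=\pm(\varsigma+O(\beta))\frac{\beta\tau^3}{3T^3}.$$
The residual is $O(\beta/T^2)$. The invariants $I_1,\dots,I_{N-1}$ are constant, and those with $N\le j\le k$ drift by $O(\beta/T)$.

**Hidden exchange.** Suppose that $0\le s\le N-2$. For $\xi\ge2$, let $W$ be a real Schwartz solution of $W_\tau+W'''=0$ with $\|W\|_2=1$, whose frequencies have modulus in $[\xi,\xi+1]$. Then $\|\partial_x^iW\|_2+\|\partial_x^iW\|_\infty\lesssim\xi^i$. Apply (21) with
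$$\Delta=0,\qquad v=(\beta/T^3)^{1/2}\,\tau\,\xi^{1-N}W .$$
This is allowed because $\|v\|_{H^{N-1}}^2\lesssim\beta$.

Fix $\beta$ and $T$, and let $\xi\to\infty$. Then $\|v\|_\infty\to0$, and
$$R[v]=(\beta/T^3)^{1/2}\xi^{1-N}W-6vv'\longrightarrow0\quad\text{in }H^s,$$
uniformly in time. We claim that $I(v)\to\beta\tau^2T^{-3}\mathbf e_N$ in $C^1([0,T])$.

- The quadratic terms give this limit, because $\|\partial_x^{j-1}W\|_2$ is constant in time and asymptotic to $\xi^{j-1}$.
- The cubic terms vanish, because three frequencies of $W$ cannot sum to zero.
- A term of degree $p\ge4$ and its time derivative are $O(\xi^{p(1-N)+2(N+1-p)+3})$, which is $O(\xi^{1-2N})$.

Consequently $(c,z)$ converges in $C^1$ to the preceding construction with the minus sign. For large $\xi$, the residual is $O(\beta/T^2)$ and the displacement has order $\beta$. Now all of $I_1,\dots,I_N$ are constant.

**Choosing the parameters.** Let $\vartheta>0$ be a sufficiently small constant.

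1. The translation with $\beta=\vartheta\min\{1,\varepsilon T\}$ is admissible in every regime.
2. If $r\ge\varepsilon$, take the plateau with $\ell=r/\varepsilon\in[1,T]$ and $\beta=\vartheta\min\{1,T\sqrt{\varepsilon r}\}$. Its residual is $O(\vartheta\varepsilon)$. Drift occurs among the constrained invariants only in regime (a), where it is $O(\vartheta^2r^2)$ and $r^2\le\delta$. If $r<\varepsilon$, the translation already covers this term.
3. If $d>0$, take $\beta=\vartheta\min\{1,Td\}$. The exchange has residual $O(\vartheta\varepsilon)$ and drift $O(\vartheta d)$. It is admissible in regimes (a) and (b), and also when $k<N$. In the remaining case, $k=N$ and $s\le N-2$, use the hidden exchange.

The largest of these values of $\beta$ is comparable to the right side of (1). □

## E OTHER INVARIANTS AND EXACT GUIDANCE

*Proof of Theorem 2.* The solution in the definition of $K_\lambda$ is $a=a_+$. It is unique because a nonzero difference of two Schwartz solutions would grow at $-\infty$. Conservation of $P$ and (2) keep every $K_{\lambda_i}$ defined along the trajectory.

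Integrating the equation for $a$ gives $K_\lambda=I_0-2\lambda\int a_+$. By (9) and (14),
$$K_\lambda(\Psi(v,c,z))=K_\lambda(v)+\sum_n\Big(2\lambda\log\frac{\lambda+\kappa_n}{\lambda-\kappa_n}-4\kappa_n\Big).$$
The derivative of the sum in $\kappa_n$ is $4\kappa_n^2/(\lambda^2-\kappa_n^2)$, and that of $\Gamma_1$ is $16\kappa_n^2$. These $N$ rows are independent, since a nonzero function $\alpha_0+\sum_{i<N}\alpha_i/(\lambda_i^2-X)$ has at most $N-1$ zeros.

The inverse function theorem applies at $0$ to $a\mapsto a'+2\lambda a+a^2$, as a map from $H^1$ to $L^2$. It shows that $K_\lambda$ is smooth near $0\in L^2$ and vanishes there to second order.

Thus, in the first case of the theorem, the constraints take the form
$$G(c)+F(v)=G(c^0).$$
Here $G$ is a local diffeomorphism, and $F$ is translation invariant and smooth near $0\in L^2$, with $F(0)=0$ and $DF(0)=0$. The second case has the same form, with $G(c)=c$ and $F=0$.

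For the upper bound, (18) with $m=0$ gives $\|v\|_2\lesssim\eta$, and hence $|c-c^0|\lesssim\eta^2$. The rest of Appendix C applies with $r=\eta$ and $d=0$. For the lower bound, replace $(\Gamma,I)$ by $(G,F)$ in (21) and Lemma 5. The plateau construction uses only the properties just listed. Take $\ell=T$ and $\beta=\vartheta\min\{1,\varepsilon T^{3/2}\}$. □

*Proof of Corollary 2.* Let $\mathcal Z$ be the set of trajectories with $u(0)=U(0)$ and constant $I_0,\dots,I_k$. By dominated convergence, the limiting law is proportional to
$$\mathbf 1_{\mathcal Z}\,e^{-\lambda_{\rm res}\|\mathcal R[u]\|_s^2}\,d\nu(u),$$
and its normalizing constant is at least $1/2$. On $\mathcal Z$, Corollary 1 gives $\operatorname{err}(u)\lesssim T^\alpha\|\mathcal R[u]\|_s$. The upper bound follows from $\operatorname{err}\le1$ and $xe^{-\lambda_{\rm res}x^2}\le\lambda_{\rm res}^{-1/2}$.

For the lower bound, let $u$ be the trajectory of Theorem 1 with $\delta=0$ and $\varepsilon=\lambda_{\rm res}^{-1/2}$. Let $\nu$ give mass $1/2$ to each of $U$ and $u$. Then $J(U)=0$ and $J(u)\le1$ for all $\lambda_{\rm obs}$ and $\lambda_{\rm inv}$. Hence $\nu'(\{u\})\ge1/(1+e)$, which proves the claim. □
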